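\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\ABT}{\textsf{ABT}}
\newcommand{\LFU}{\textsf{LFU}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Value of Content Age in Caches\\ with Rectangular Shot Noise Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a cache gains from knowing the age of its contents. We work in the shot noise model with rectangular shots of a common duration, unknown i.i.d.\ popularities and free cache updates. The optimal policy for this model compares the request count of each content with an age-based threshold, which is computed from the popularity law.

We show that storing the alive contents with the largest request counts (\LFU) always achieves at least a fraction $\kappa=1-\max_{b>0}(1-e^{-b})^2/b\approx0.5927$ of the optimal hit probability. This holds for every popularity law with finite mean, every population and every cache size. The constant is exact, and no policy which ranks contents by a fixed function of their own age and request history has a better worst case. In particular, the worst-case ratios of LRU, LRU-$K$ and ranking by empirical request rate are zero. With $s$ times more memory than the optimal policy, the worst-case relative loss of \LFU{} is $(1+o(1))/\ln s$ as $s\to\infty$. We then consider counts aggregated over $L$ identical caches, where the guarantee rises to $3/4$ for each fixed law as $L\to\infty$, and counts over a sliding window, which need no expiry times.
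\end{abstract}

\section{Introduction}

When contents are published and abandoned continuously, a request count is an ambiguous signal. Ten requests may belong to a fresh and popular content, or to an old and unpopular one. Leconte et al.~\cite{leconte} resolved this ambiguity in the Shot Noise Model (SNM) with rectangular shots. Their Age-Based Threshold (\ABT) policy stores a content when its count reaches a threshold that depends on its age, and it is optimal in the limit of many contents. They also showed that caches with small populations learn faster by pooling their counts.

The dependence on age is what distinguishes \ABT{} from the classical Least Frequently Used (\LFU) rule. Its optimality, however, does not tell us how much this dependence contributes. We therefore ask: \emph{How much hit probability can be lost by ignoring the age of contents, and can the loss be avoided without a model of their popularity?}

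\subsection{Ranking Contents Without a Popularity Model}

The threshold of \ABT{} is obtained from the law of the popularities, which differs from one location to the next. Even when global popularities follow a power law, geographical correlations distort the law seen by a base station or a cluster~\cite{leconte}. It is thus desirable to rank contents with one score that is safe under all laws.

The obvious candidate is the count divided by the age. This is an unbiased estimate of the popularity, but it gives top priority to newborn contents with one lucky request. When unpopular contents are numerous, such contents fill the cache. The raw count has the opposite flaw, since it admits popular contents late. We will see that the first flaw can cost almost all the hits, whereas the second costs at most $41\%$ of them.

\subsection{Related Work}

The SNM was proposed for caching in~\cite{traverso}. The performance of LRU under it is studied in~\cite{olmos,leonardi}, and approximations for $q$-LRU, 2-LRU and random eviction under a related ON-OFF model are given in~\cite{garetto}. These works evaluate a policy under a given law. For general request processes, the best non-anticipative policy stores the contents with the largest conditional intensities~\cite{panigrahy,carrasco}. The closest work to ours is~\cite{leconte}, from which we take the model and the optimal policy with unknown popularities. We are not aware of an earlier approximation ratio for \LFU{} in this model.

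What is known about \LFU{} depends strongly on the traffic. Under i.i.d.\ requests it has bounded regret~\cite{bura}, and its competitive ratio was recently bounded in terms of an entropy of the request law~\cite{kumar}. In that setting the counts eventually reveal the right order of the contents, which does not happen under the SNM. Under adversarial requests, LRU is competitive and \LFU{} is not~\cite{sleator}. Ranking by a priority that is independent of the cache size goes back to~\cite{mattson}. Scores that mix frequency with time include LRU-$K$~\cite{oneil}, LRFU~\cite{lee}, hyperbolic caching~\cite{blankstein} and Window-LFU~\cite{karakostas}.

Our proofs use two standard ideas, the increasing convex order~\cite{shaked} and the reduction of moment problems to measures with few atoms~\cite{winkler}. We prove the versions that we need. The two bounds of Theorem~\ref{th:global} are analogous to the $4/3$ bound and the doubling bound for selfish routing~\cite{roughgarden}.

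\subsection{Our Contribution}

All results concern rectangular shots of a common duration and free cache updates. For a single cache we prove that \LFU, applied to the alive contents, obtains at least $\kappa\approx0.5927$ times the optimal hit probability. The bound is not asymptotic, and it holds for every popularity law with finite mean. It is tight, so \emph{age is worth a factor $1/\kappa\approx1.687$} in the worst case.

Next we consider all scores computed from the age and the request times of a content, without reference to the popularity law, the publication rate or the cache size. We prove that none has a guarantee above $\kappa$. Hence \emph{\LFU{} is a minimax optimal score}, and several familiar scores have no positive guarantee at all. Extra memory closes the gap only slowly: with an $s$ times larger cache, the best worst-case loss is $(1+o(1))/\ln s$, and \LFU{} attains it.

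We then let $L$ identical caches pool their counts. For a fixed law and $L\to\infty$, \LFU{} obtains at least $3/4$ of the hit probability with known popularities, and at least all of it with twice the memory. Last, we remove the knowledge of expiry times. A sliding window with twice the memory retains the factor $\kappa$ against all policies that store only previously requested contents.

\section{Requests With an Arbitrary Popularity Law}\label{sec:model}

Contents are published at the points of a Poisson process of rate $\lambda$, and each stays alive for a time $T$. While content $m$ is alive, its requests form a Poisson process of rate $\mu_m$, independently of the other contents. The popularities $\mu_m$ are unobserved and i.i.d.\ with law $F$. In~\cite{leconte} this law is Pareto. Here it is any law on $(0,\infty)$ with finite mean $\overline\mu$.

By stationarity it is enough to observe the system at time $0$. The number of alive contents is Poisson with mean $n=\lambda T$, and these contents are i.i.d. A typical one has popularity $\mu\sim F$, an independent age $\tau$ which is uniform on $[0,T]$, and a request count $N$ with
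\[
\PP(N=k\mid\mu,\tau)=\pi_k(\mu\tau),\qquad \pi_k(t)=e^{-t}t^k/k!.
\]
Its \emph{history} consists of its age and the times of its past requests. We write $\PP_x$ for the law of the history given $\mu=x$. Then
\begin{equation}\label{eq:lr}
\frac{d\PP_x}{d\PP_y}=(x/y)^Ne^{-(x-y)\tau},
\end{equation}
so $(N,\tau)$ is a sufficient statistic for $\mu$.

\section{Cache Hit Rate Without Content Age}

\subsection{Hit Rate of Priority Policies}

The cache holds $C\ge1$ contents of equal size and may be updated at no cost. If $y_m$ indicates that the alive content $m$ is stored at time $0$, the hit probability is
\[
h=\frac{1}{\overline\mu n}\,\E\Big[\sum_m y_m\mu_m\Big].
\]
Two estimates of the popularity play a role, one with the age and one without:
\[
X=\E[\mu\mid N,\tau],\qquad Y=\E[\mu\mid N].
\]
Conditioning on the histories shows that the best non-anticipative policy stores the $C$ contents with the largest $X$. We denote its hit probability by $h^*(C)$. This policy knows $F$ and all ages, and \ABT{} is its limit for many contents~\cite{leconte}.

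A \emph{priority policy} is given by a measurable score $\varphi$ of the history of one content, with values in $[-\infty,\infty]$. It stores the alive contents with the highest scores, and breaks ties with independent uniform labels. The score may depend on $T$, but not on $F$, $\lambda$ or $C$. Examples are:
\begin{itemize}
\item LRU-$K$, whose score is minus the time since the $K$-th most recent request, or $-\infty$ if $N<K$. The case $K=1$ is LRU.
\item LRFU, whose score is $\sum_i e^{-\beta u_i}$. Here the $u_i$ are the times elapsed since the requests, and $\beta>0$ is fixed.
\item The empirical request rate $N/\tau$.
\end{itemize}
For an integer $s\ge1$, the \emph{guarantee} of $\varphi$ with $s$ times the memory is
\[
\rho_s(\varphi)=\inf_{F,\lambda,C}\ \frac{h^\varphi(sC)}{h^*(C)}.
\]
The size of the user population only scales $F$, so this infimum covers all populations.

\subsection{Counting Requests}

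We study the priority policy with score $\varphi=N$.

\noindent\rule{\linewidth}{1pt}

\noindent\textbf{\LFU{} on the Alive Catalog.}

\vspace{-0.07in}
\noindent\rule{\linewidth}{1pt}

\noindent\textbf{Counters.} Keep the number of requests $N_m$ of every alive content, and delete it when the content expires.

\noindent\textbf{Caching Vector.} Set $y_m=1$ for the $C$ alive contents with the largest $N_m$, or for all of them if fewer than $C$ are alive.

\vspace{-0.05in}
\noindent\rule{\linewidth}{1pt}

The estimate $Y$ is nondecreasing in $N$ (Lemma~\ref{lem:mono}). Therefore \LFU{} is optimal among the policies that see only the current counts of the alive contents, even if they know $F$. The gap between $h^{\LFU}$ and $h^*$ is thus precisely the value of knowing the ages. Define
\[
\kappa=1-\max_{b>0}\frac{(1-e^{-b})^2}{b}\approx0.5927.
\]

\begin{theorem}[Counting Secures a Constant Fraction]\label{th:main}
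In the model of Section~\ref{sec:model}, for all $F$, $\lambda$, $T$ and $C$,
\[
h^{\LFU}(C)\ge\kappa\,h^*(C).
\]
Moreover, $\kappa X$ is smaller than $Y$ in the increasing convex order:
\begin{equation}\label{eq:icx}
\E(\kappa X-p)^+\le\E(Y-p)^+,\qquad\forall p\ge0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The following informal picture explains the constant. Suppose that a few contents have a large popularity $M$, and all others have popularity $rM$, where $r=e^{-b}<1$. Let the latter be so numerous that some of them collect almost $MT$ requests by chance. These lucky contents are nearly all at the end of their lives, and they force any policy to use a threshold $k$ close to $MT$ at age $T$.

\LFU{} uses this threshold at every age, so it stores a popular content for a time $(MT-k)/M$. By~\eqref{eq:lr}, the optimal threshold is instead a line of slope $\sigma M$, where $\sigma=(1-r)/b$, and the same content is stored $1/(1-\sigma)$ times longer. Thus a fraction $\sigma$ of the \LFU{} cache is left to unpopular contents. The ratio of hit rates is $1-\sigma+\sigma r=1-(1-r)^2/b$, which is smallest at $r\approx0.285$.

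\subsection{Using Age Without a Model}

One might hope to improve on $\kappa$ by a mild correction for age, or by using the request times. No fixed score achieves this.

\begin{theorem}[No Fixed Score is Better]\label{th:minimax}
For every $T$ and every priority policy $\varphi$,
\[
\rho_1(\varphi)\le\kappa=\rho_1(\LFU).
\]
For LRU-$K$ with any fixed $K$, for LRFU with any fixed $\beta>0$, and for the score $N/\tau$, we have $\rho_s(\varphi)=0$ for all $s\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:minimax}.
\end{proof}

The proof shows that a score with a positive guarantee must resemble the count. For every $k$, a fixed fraction of the contents with at least $k$ requests must outrank \emph{almost all} contents with fewer requests, however young these are. Such a score then fails on the same instances as \LFU. To exceed $\kappa$, a policy has to use something beyond the history of the content that it scores, such as $F$, the histories of other contents, or the cache size.

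\subsection{Trading Memory for Age}

We next ask whether a larger cache can make up for the missing information. Let
\[
\kappa_s=\inf_{b>0}\Big\{1-\frac{(1-e^{-b})^2}{b}+(s-1)e^{-b}\Big\},
\]
so that $\kappa_1=\kappa$.

\begin{theorem}[Memory Replaces Age Slowly]\label{th:memory}
Every priority policy satisfies $\rho_s(\varphi)\le\kappa_s<1$ for all integers $s\ge1$. For integers $s\ge3$,
\[
\rho_s(\LFU)\ge1-\frac1{\ln s}.
\]
As $s\to\infty$, both $1-\rho_s(\LFU)$ and $1-\sup_\varphi\rho_s(\varphi)$ are $(1+o(1))/\ln s$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:memory}.
\end{proof}

In particular, no finite factor of extra memory allows a priority policy to match the optimum under all laws.

\section{Aggregating Counts From $L$ Caches}

Consider $L$ local caches which, given $\mu_m$, receive independent request streams of rate $\mu_m$ for content $m$. Following~\cite{leconte}, a global cache adds up their counts. Each local cache stores the $C$ alive contents with the largest total counts, and we denote its hit probability by $h_L^{\LFU}(C)$.

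This system is equivalent to a single cache with popularities $L\mu_m$, so Theorem~\ref{th:main} holds for every $L$. It also holds within a cluster of correlated caches that store a common set of contents and learn from their pooled history, provided that the pooled popularities are i.i.d.\ across contents.

When $F$ is fixed and $L$ grows, lucky contents disappear and the guarantee improves. Let $h^\circ(C)$ be the hit probability of a cache which knows the popularities and stores the $C$ most popular alive contents.

\begin{theorem}[Global Counting Reaches Three Quarters]\label{th:global}
For fixed $F$, $\lambda$, $T$ and $C$, the limit $h_\infty^{\LFU}(C)=\lim_{L\to\infty}h_L^{\LFU}(C)$ exists, and
\[
h_\infty^{\LFU}(C)\ge\tfrac34\,h^\circ(C),\qquad h_\infty^{\LFU}(2C)\ge h^\circ(C).
\]
The constant $3/4$ cannot be increased. If $F$ is Pareto with tail index $1/\alpha$, where $0<\alpha<1$, and $\lambda\to\infty$ with $C/(\lambda T)\to\gamma\in(0,\frac{\alpha}{1+\alpha}]$, then
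\[
\frac{h_\infty^{\LFU}(C)}{h^\circ(C)}\to\alpha^\alpha(1+\alpha)^{1-\alpha}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

For the values $\alpha=0.8$ and $\gamma=10\%$ used in~\cite{leconte}, the last ratio is about $0.94$. The contrast with Theorem~\ref{th:memory} is due to sampling noise. Without noise, doubling the cache compensates for ignoring the age.

\section{Caching Without Expiry Times}

Although \LFU{} does not rank by age, it must be told when a content expires. A sliding window removes this requirement. Window-LFU~\cite{karakostas}, with a window of duration $T$, stores the contents with the largest positive numbers of requests in $[-T,0]$. It uses neither publication nor expiry times, and it may store dead contents. We denote its hit probability by $h^{\mathrm{win}}(C)$.

Such a policy cannot know of a content before its first request. We therefore compare it with $h^{\mathrm{req}}(C)$, the best hit probability among policies that know $F$ and all ages but store only contents with $N\ge1$. Under global learning, one request at any location is enough to meet this condition.

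\begin{theorem}[A Window Costs at Most a Factor Two]\label{th:window}
For all $F$, $\lambda$, $T$ and $C$,
\[
h^{\mathrm{win}}(2C)\ge\kappa\,h^{\mathrm{req}}(C),\qquad
h^{\mathrm{win}}(C)\ge\frac\kappa2\,h^{\mathrm{req}}(C).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

\section{Conclusions}

For rectangular shots of a common duration and free updates, knowing the age of contents multiplies the best hit probability by at most $1/\kappa\approx1.687$, and this factor is tight. No fixed score recovers any part of it in the worst case, so plain counting is a minimax optimal way to rank contents. The instances that approach the bound have two popularity levels and a cache which is very small compared to the catalog. The loss can be much smaller elsewhere, as the Pareto example shows. Our analysis does not cover other shot shapes, unequal durations, or a limited number of counters.

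\begin{thebibliography}{99}
\bibitem{leconte} M. Leconte, G. Paschos, L. Gkatzikis, M. Draief, S. Vassilaras, and S. Chouvardas, ``Placing dynamic content in caches with small population,'' in \emph{IEEE INFOCOM}, 2016, arXiv:1601.03926.
\bibitem{traverso} S. Traverso, M. Ahmed, M. Garetto, P. Giaccone, E. Leonardi, and S. Niccolini, ``Temporal locality in today's content caching: Why it matters and how to model it,'' \emph{ACM SIGCOMM Comput. Commun. Rev.}, 2013.
\bibitem{olmos} F. Olmos, B. Kauffmann, A. Simonian, and Y. Carlinet, ``Catalog dynamics: Impact of content publishing and perishing on the performance of a LRU cache,'' in \emph{ITC}, 2014.
\bibitem{leonardi} E. Leonardi and G. L. Torrisi, ``Modeling LRU caches with shot noise request processes,'' arXiv:1411.4759.
\bibitem{garetto} M. Garetto, E. Leonardi, and S. Traverso, ``Efficient analysis of caching strategies under dynamic content popularity,'' in \emph{IEEE INFOCOM}, 2015.
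\bibitem{panigrahy} N. K. Panigrahy, P. Nain, G. Neglia, and D. Towsley, ``A new upper bound on cache hit probability for non-anticipative caching policies,'' arXiv:2106.06457.
\bibitem{carrasco} M. Carrasco, A. Ferragut, and F. Paganini, ``Optimal local storage policy based on stochastic intensities and its large scale behavior,'' arXiv:2412.00279.
\bibitem{bura} A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland, ``Learning to cache and caching to learn: Regret analysis of caching algorithms,'' \emph{IEEE/ACM Trans. Netw.}, 2022.
\bibitem{kumar} R. Kumar, R. Levin, J. Naor, and D. Panigrahi, ``Stochastic caching via subset entropy,'' arXiv:2607.03947, 2026.
\bibitem{sleator} D. D. Sleator and R. E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, 1985.
\bibitem{mattson} R. L. Mattson, J. Gecsei, D. R. Slutz, and I. L. Traiger, ``Evaluation techniques for storage hierarchies,'' \emph{IBM Syst. J.}, 1970.
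\bibitem{oneil} E. J. O'Neil, P. E. O'Neil, and G. Weikum, ``The LRU-K page replacement algorithm for database disk buffering,'' in \emph{ACM SIGMOD}, 1993.
\bibitem{lee} D. Lee et al., ``LRFU: A spectrum of policies that subsumes the least recently used and least frequently used policies,'' \emph{IEEE Trans. Comput.}, 2001.
\bibitem{blankstein} A. Blankstein, S. Sen, and M. J. Freedman, ``Hyperbolic caching: Flexible caching for web applications,'' in \emph{USENIX ATC}, 2017.
\bibitem{karakostas} G. Karakostas and D. N. Serpanos, ``Exploitation of different types of locality for Web caches,'' in \emph{IEEE ISCC}, 2002.
\bibitem{shaked} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}. Springer, 2007.
\bibitem{winkler} G. Winkler, ``Extreme points of moment sets,'' \emph{Math. Oper. Res.}, 1988.
\bibitem{roughgarden} T. Roughgarden and \'E. Tardos, ``How bad is selfish routing?'' \emph{J. ACM}, 2002.
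\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{th:main}}\label{app:main}

We first reduce the comparison of two caches to an inequality for one content. We then reduce that inequality to laws with two atoms, and prove it with two potential functions. The lemmas allow a memory factor $s$, because they are used again in the later appendices.

For an integrable random variable $Q\ge0$, let $S_{n,C}(Q)$ be the expected sum of the $C$ largest among a Poisson($n$) number of independent copies of $Q$. Thus $\overline\mu n\,h^*(C)=S_{n,C}(X)$. Splitting a Poisson population at random into $s$ groups, and selecting the best $C$ members of each, gives
\begin{equation}\label{eq:split}
S_{sn,sC}(Q)\ge s\,S_{n,C}(Q).
\end{equation}

\begin{lemma}[Monotone Estimates]\label{lem:mono}
$\E[\mu\mid N=k]$ is nondecreasing in $k$. Consequently $\overline\mu n\,h^{\LFU}(C)=S_{n,C}(Y)$.
\end{lemma}
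\begin{proof}
We have $\PP_x(N=k)=(xT)^{-1}\int_0^{xT}\pi_k(t)dt$. Hence
\[
\frac{\PP_x(N=k+1)}{\PP_x(N=k)}=\frac{\int_0^{xT}t\,\pi_k(t)dt}{(k+1)\int_0^{xT}\pi_k(t)dt},
\]
which increases with $x$. The posterior law given $N=k+1$ is therefore the posterior law given $N=k$ reweighted by an increasing function, so its mean is at least as large. The second claim follows by conditioning on the counts and the tie-breaking labels.
\end{proof}

\begin{lemma}[From One Content to a Cache]\label{lem:cache}
Let $X,Y\ge0$ be any integrable random variables, let $c>0$, and let $s\ge1$ be an integer. If
\begin{equation}\label{eq:price}
\E(cX-sp)^+\le\E(Y-p)^+,\qquad\forall p>0,
\end{equation}
then $S_{n,sC}(Y)\ge c\,S_{n,C}(X)$ for all $n$ and $C$.
\end{lemma}
\begin{proof}
The function $\chi(t)=\E\min\{sC,\mathrm{Pois}(t)\}$ is concave, with $\chi'(t)=\PP(\mathrm{Pois}(t)<sC)$. Put $R(w)=n\PP(Y>w)$ and $\widetilde R(w)=sn\PP(cX/s>w)$. Counting the selected values above each level $w$, we get
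\begin{align*}
S_{n,sC}(Y)-S_{sn,sC}(cX/s)&=\int_0^\infty[\chi(R)-\chi(\widetilde R)]\,dw\\
&\ge\int_0^\infty\chi'(R)(R-\widetilde R)\,dw.
\end{align*}
By~\eqref{eq:price}, $\int_p^\infty(R-\widetilde R)dw\ge0$ for all $p\ge0$. The function $w\mapsto\chi'(R(w))$ is nondecreasing with values in $[0,1]$, so almost everywhere it is a nonnegative mixture of indicators of half-lines $(p,\infty)$. The last integral is thus nonnegative, and~\eqref{eq:split} completes the proof.
\end{proof}

Fix now $0<c<1$ and an integer $s\ge1$. Given $T>0$, numbers $0<r<p<1$ and an integer $j\ge0$, let $(N_\tau)_{0\le\tau\le T}$ be a Poisson process of rate $1$, and define
\begin{gather*}
\zeta_\tau=r^{N_\tau-j}e^{-(1-r)(T-\tau)},\\
A=\frac{c-sp}{1-p}\le c,\qquad B=\frac{sp-cr}{p-r}\ge s.
\end{gather*}

\begin{lemma}[Two Popularity Levels Suffice]\label{lem:two}
Suppose that for all such $T$, $r$, $p$ and $j$,
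\begin{equation}\label{eq:two}
\E\!\int_0^T\!(A-B\zeta_\tau)^+d\tau\le\E\!\int_0^T\!(1-\zeta_\tau)\ind(N_\tau>j)\,d\tau.
\end{equation}
Then $X=\E[\mu\mid N,\tau]$ and $Y=\E[\mu\mid N]$ satisfy~\eqref{eq:price} for every $F$ and $T$.
\end{lemma}
\begin{proof}
Fix $T$ and $p>0$. For a finite measure $G$ on $(0,\infty)$ with a finite first moment, put
\begin{align*}
U(G)&=\sum_{k\ge0}\int_0^T\Big[\int(c\mu-sp)\pi_k(\mu\tau)G(d\mu)\Big]^+d\tau,\\
V_K(G)&=\sum_{k\ge K}\int_0^T\!\int(\mu-p)\pi_k(\mu\tau)G(d\mu)\,d\tau.
\end{align*}
The functional $U$ is sublinear and $V_K$ is linear. Moreover, $U(F)=T\,\E(cX-sp)^+$ and $V_K(F)\le T\,\E(Y-p)^+$. It suffices to show that $U(F)=0$, or that $U(F)\le V_K(F)$ for some $K$. Since $U(\delta_p)=V_K(\delta_p)=0$, we may discard an atom at $p$. Write $G^-$ and $G^+$ for the restrictions of $G$ to $(0,p)$ and $(p,\infty)$.

Call $G$ \emph{$j$-balanced} if $\int(\mu-p)\pi_j(\mu T)G(d\mu)=0$. We claim that every $j$-balanced $G$ satisfies
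\begin{equation}\label{eq:bal}
U(G)\le V_{j+1}(G)\le V_j(G).
\end{equation}
Consider first, for $x<p<M$, the $j$-balanced measure
\[
G_{x,M}=\frac{\delta_x}{(p-x)\pi_j(xT)}+\frac{\delta_M}{(M-p)\pi_j(MT)}.
\]
Choose the unit of time so that $M=1$, and set $r=x$. Note that
\[
\frac{\pi_k(r\tau)}{\pi_j(rT)}=\frac{\pi_k(\tau)}{\pi_j(T)}\,r^{k-j}e^{-(1-r)(T-\tau)}.
\]
Up to a common positive factor, $U$ is therefore the left side of~\eqref{eq:two}, and $V_K$ is $\E\int_0^T(1-\zeta_\tau)\ind(N_\tau\ge K)d\tau$. So the first inequality in~\eqref{eq:bal} is~\eqref{eq:two}, and the second holds because $\zeta_\tau\le1$ when $N_\tau=j$.

For a general nonzero $j$-balanced $G$ with no atom at $p$, the two measures $\nu^\pm(d\mu)=|\mu-p|\pi_j(\mu T)G^\pm(d\mu)$ have the same mass $|\nu|>0$, and
\[
G=\frac1{|\nu|}\iint G_{x,M}\,\nu^-(dx)\,\nu^+(dM).
\]
The positive part of an integral is at most the integral of the positive part, so~\eqref{eq:bal} passes to $G$.

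We now turn to $F$. If $F^+=0$, then $U(F)=0$. Since $(c\mu-sp)^+\le\mu-p$ for $\mu>p$, we always have $U(F^+)\le V_0(F^+)$, which settles the case $F^-=0$. In the remaining case, $G_k=F^-+\theta_kF^+$ is $k$-balanced for
\[
\theta_k=\frac{\int(p-\mu)(\mu/p)^ke^{-\mu T}F^-(d\mu)}{\int(\mu-p)(\mu/p)^ke^{-\mu T}F^+(d\mu)},
\]
and $\theta_k\to0$. Let $K$ be the first index with $\theta_K<1$. If $K=0$, then $F=G_0+(1-\theta_0)F^+$, and both terms satisfy $U\le V_0$. If $K\ge1$, then $F$ is a convex combination of $G_{K-1}$ and $G_K$, and both satisfy $U\le V_K$ by~\eqref{eq:bal}.
\end{proof}

To prove~\eqref{eq:two} we use the notation
\begin{gather*}
b=\ln(1/r),\qquad\sigma=(1-r)/b,\qquad J=1/\sigma\ge b,\\
Z_\tau=N_\tau-j+\sigma(T-\tau),\qquad v_\tau=JZ_\tau.
\end{gather*}
Then $r\le\sigma\le1$ and $\zeta_\tau=e^{-bZ_\tau}=e^{-(1-r)v_\tau}$. In particular,
\begin{equation}\label{eq:zeta}
\zeta_\tau\ge e^{-v_\tau^+},\quad\text{and}\quad\zeta_\tau\le r\ \text{ when }N_\tau>j.
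\end{equation}

\begin{lemma}[Distant Popularity Levels]\label{lem:far}
Let $\delta>0$ and a bounded measurable function $H\ge0$ satisfy
\begin{equation}\label{eq:dom}
(A-B\zeta_\tau)^+\le\begin{cases}H(v_\tau)&\text{if }N_\tau\le j,\\1-\zeta_\tau-\delta&\text{if }N_\tau>j.\end{cases}
\end{equation}
Suppose that some $\psi(v)=a(v-v_0)^+$ with $a,v_0>0$ satisfies, for all $v\ne v_0$,
\begin{equation}\label{eq:psi}
\psi'(v)+\psi(v)+H(v)\le\min\{\psi(v+J),\,\delta v^+\}.
\end{equation}
Then~\eqref{eq:two} holds.
\end{lemma}
\begin{proof}
Let $\Psi_\tau=\psi(v_\tau)$ if $N_\tau\le j$, and $\Psi_\tau=\delta(T-\tau)$ otherwise. Then $\Psi_0\ge0$ and $\Psi_T=0$. The process $v_\tau$ decreases at unit speed and jumps up by $J$ at rate $1$. With $v=v_\tau$, the drift of $\Psi$ is
\[
\begin{cases}
\psi(v+J)-\psi(v)-\psi'(v)&\text{if }N_\tau<j,\\
\delta v-\psi(v)-\psi'(v)&\text{if }N_\tau=j,\\
-\delta&\text{if }N_\tau>j,
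\end{cases}
\]
where we used that $v=T-\tau\ge0$ when $N_\tau=j$. By~\eqref{eq:psi}, the first two expressions are at least $H(v)$. Dynkin's formula gives
\[
\E\int_0^TH(v_\tau)\ind(N_\tau\le j)\,d\tau\le\delta\,\E\int_0^T\ind(N_\tau>j)\,d\tau.
\]
Together with~\eqref{eq:dom}, this yields~\eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemmas~\ref{lem:mono}--\ref{lem:two}, it remains to prove~\eqref{eq:two} for $s=1$ and $c=\kappa$. Put $d=1-\kappa$. Evaluating the maximized function at $1.25$ shows that $d>0.4$.

\emph{Case $b\ge3$.} We apply Lemma~\ref{lem:far} with
\[
\delta=0.4,\quad H(v)=(0.6-e^{-v})^+,\quad\psi(v)=0.3(v-2)^+.
\]
Condition~\eqref{eq:dom} follows from $A\le0.6$, $B\ge1$, $r<0.6$ and~\eqref{eq:zeta}. Since $J\ge3$, we have $\psi(v+J)\ge0.3(v+1)^+$. We check~\eqref{eq:psi} using the bound $av+e^{-v}\ge a(1+\ln(1/a))$, valid for all $a>0$.

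For $v<2$, the left side of~\eqref{eq:psi} is $H(v)$. This is at most $0.3v^+$, because $0.3(1+\ln(10/3))>0.6$. For $v>2$, the left side is $0.3(v+1)-e^{-v}$. This is at most $\psi(v+J)$, and it is at most $0.4v$ because $0.1(1+\ln10)>0.3$.

\emph{Case $b<3$.} Define the Lipschitz $C^1$ function
\[
f(z)=(z-1)^+\big(1-e^{-b(z-1)}\big)\ge0.
\]
We first show that the right side of~\eqref{eq:two} equals $\E f(Z_T)$. If the process has rate $x$, counting the jumps that it makes while above $j$ gives
\[
x\,\E_x\int_0^T\ind(N_\tau>j)\,d\tau=\E_x(N_T-j-1)^+.
\]
Also, $\zeta_\tau/\zeta_0$ is the likelihood ratio of rate $r$ to rate $1$ on $[0,\tau]$. Applying the identity with $x=1$ and $x=r$, the right side of~\eqref{eq:two} becomes
\[
\E\big[(N_T-j-1)^+(1-\zeta_T/r)\big]=\E f(Z_T).
\]

Let $\mathcal Af(z)=f(z+1)-f(z)-\sigma f'(z)$. By Dynkin's formula, $\E f(Z_T)=f(Z_0)+\E\int_0^T\mathcal Af(Z_\tau)d\tau$. It is therefore enough to prove
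\begin{equation}\label{eq:point}
\mathcal Af(z)\ge(A-Be^{-bz})^+,\qquad\forall z\in\mathbb R.
\end{equation}
Using $\sigma b=1-r$, we compute
\[
\mathcal Af(z)=\begin{cases}
0&z\le0,\\
z(1-e^{-bz})&0\le z\le1,\\
1-\sigma+(\sigma-r)e^{-b(z-1)}&z\ge1.
\end{cases}
\]
This is nonnegative everywhere. In the present case
\[
A=1-\frac d{1-p},\qquad B=1+\frac{dr}{p-r}.
\]
For $z\le0$, the right side of~\eqref{eq:point} vanishes. For $z\ge1$ we use the definition of $\kappa$, which gives $d\ge(1-r)^2/b=\sigma(1-r)$. Hence
\[
A\le1-\frac d{1-r}\le1-\sigma\le\mathcal Af(z).
\]
For $0\le z\le1$, put $\zeta=e^{-bz}\ge r$. We have to show that
\begin{equation}\label{eq:mid}
(1-z)(1-\zeta)\le d\Big(\frac1{1-p}+\frac{r\zeta}{p-r}\Big).
\end{equation}
By $r\zeta\ge r^2$ and the Cauchy--Schwarz inequality, the bracket is at least $(1+r)^2/(1-r)\ge1+3r$. Since $r>e^{-3}$ and $d>0.4$, the right side of~\eqref{eq:mid} exceeds $0.45$. By convexity, $\zeta\ge e^{-3z}\ge(2-3z)/e$, so the left side is at most
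\[
\frac{(3-3z)(e-2+3z)}{3e}\le\frac{(e+1)^2}{12e}<0.43.
\]
This proves~\eqref{eq:point} and the theorem.
\end{proof}

\section{Proof of Theorem \ref{th:minimax}}\label{app:minimax}

We prove that $\rho:=\rho_s(\varphi)\le\kappa_s$ for every priority policy and every $s\ge1$. With Theorem~\ref{th:main}, the case $s=1$ gives the first claim. Choose the unit of time so that $T=1$.

We begin by removing ties. Include the uniform tie-breaking label $\xi$ in the history, and replace a score value $a$ by $\PP_1(\varphi<a)+\xi\,\PP_1(\varphi=a)$. The new score is uniform on $[0,1]$ under $\PP_1$. The laws $\PP_x$ are equivalent by~\eqref{eq:lr}, so under every $F$ the new score ranks contents almost surely as before. Its distribution function is continuous and strictly increasing on $[0,1]$. From now on $\varphi$ denotes this score.

Fix $F$ and an event $D$ determined by $(N,\tau)$, with $\gamma=\PP(D)\in(0,1/s)$. Define $t$ by $\PP(\varphi>t)=s\gamma$, and let $\lambda\to\infty$ with $C=\lfloor\gamma\lambda\rfloor$. A typical content with score $a$ is stored with probability
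\[
\PP\big(\mathrm{Pois}(\lambda\PP(\varphi>a))<sC\big),
\]
which tends to $\ind(a>t)$ for $a\ne t$. By dominated convergence, $\overline\mu\,h^\varphi(sC)\to\E[\mu\ind(\varphi>t)]$. The same argument, applied to the policy of capacity $C$ which ranks by $\ind_D$, gives $\liminf\overline\mu\,h^*(C)\ge\E[\mu\ind_D]$. Therefore
\begin{equation}\label{eq:mf}
\E[\mu\ind(\varphi>t)]\ge\rho\,\E[\mu\ind_D].
\end{equation}

For $k\ge1$, let $t_k$ be the essential supremum of $\varphi$ on $\{N<k\}$. It is the same under all $\PP_x$.

\begin{lemma}[A Safe Score Respects Counts]\label{lem:safe}
For all $k\ge1$ and $M>0$,
\[
\PP_M(\varphi>t_k)\ge\rho\,\PP_M(N\ge k).
\]
\end{lemma}
\begin{proof}
Take $F=(1-q)\delta_x+q\delta_M$ with $q=x^{k-1/2}$, take $D=\{N\ge k\}$, and let $x\to0$. Since $\PP_x(D)\le x^k$, we have $\gamma=O(q)$.

Fix $t'<t_k$. By~\eqref{eq:lr}, for $x\le1$,
\[
\PP_x(\varphi>t')\ge x^{k-1}\,\PP_1(\varphi>t',\,N<k),
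\]
and the last probability is positive. For small $x$ we thus have $\PP(\varphi>t')>s\gamma$, that is, $t>t'$. Now~\eqref{eq:mf} gives
\[
xs\gamma+qM\,\PP_M(\varphi>t')\ge\rho\,qM\,\PP_M(N\ge k).
\]
Divide by $qM$, let $x\to0$, and then let $t'\uparrow t_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:minimax}]
Since $\kappa_s\ge\kappa>0$, we may assume that $\rho>0$. Fix $b>0$, $r=e^{-b}$ and $r<y'<y<1$. The function $I(z)=z\ln(z/r)-z+r$ is positive and strictly increasing on $(r,1]$. For $M\to\infty$, take
\begin{gather*}
F=(1-q)\delta_{rM}+q\delta_M,\qquad q=e^{-MI(y)},\\
D=\{bN-(1-r)M\tau\ge\ln(M/q)\}.
\end{gather*}
By~\eqref{eq:lr}, $d\PP_M/d\PP_{rM}\ge M/q$ on $D$, so $\PP_{rM}(D)\le q/M$. Under $\PP_M$, the difference $N/M-\tau$ tends to $0$ in probability. As $I(1)=b-1+r$, it follows that
\[
\PP_M(D)\to w:=1-I(y)/I(1)>0.
\]
Hence $\gamma=(1+o(1))qw$ and $\E[\mu\ind_D]\ge(1-o(1))qMw$.

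Let $k=\lceil y'M\rceil$. Restricting to $N=k$ and $\tau\ge1-1/M$, Stirling's formula gives
\[
\PP_{rM}(N\ge k)\ge e^{-MI(y')-O(\ln M)},
\]
which is exponentially larger than $q$. Lemma~\ref{lem:safe}, applied at the rate $rM$, then shows that $\PP(\varphi>t_k)>s\gamma$ for large $M$. So $t>t_k$, and $\varphi>t$ implies $N\ge k$ almost surely. Consequently
\[
\E[\mu\ind(\varphi>t)]\le rMs\gamma+(1-r)Mq\,\PP_M(N\ge k).
\]
Since $\PP_M(N\ge k)\to1-y'$, inequality~\eqref{eq:mf} yields
\[
\rho\le sr+(1-r)\frac{1-y'}{w}.
\]
Let $y'\uparrow y$ and then $y\uparrow1$. The fraction tends to $I(1)/I'(1)=1-(1-r)/b$. Thus $\rho\le1-(1-r)^2/b+(s-1)r$ for every $b>0$, which means that $\rho\le\kappa_s$.

It remains to treat the three examples. Under LRU-$K$, contents with exactly $K$ requests have scores arbitrarily close to the supremum with positive probability. Hence $t_{K+1}=1$, and Lemma~\ref{lem:safe} gives $\rho=0$. The score $N/\tau$ is essentially unbounded on $\{N=1\}$, so $t_2=1$ and again $\rho=0$.

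For LRFU and $k\ge2$, the original score has essential supremum $k-1$ on $\{N<k\}$. Divide the inequality of Lemma~\ref{lem:safe} by $\PP_M(N\ge k)$ and let $M\to0$. This gives
\[
\rho\le\PP\Big(\sum_{i=1}^ke^{-\beta u_i}\ge k-1\Big),
\]
where $\tau$ has density $(k+1)\tau^k$ on $[0,1]$ and, given $\tau$, the $u_i$ are independent and uniform on $[0,\tau]$. As $k\to\infty$, the sum divided by $k$ tends in probability to $(1-e^{-\beta})/\beta<1$. Hence $\rho=0$.
\end{proof}

\section{Proof of Theorem \ref{th:memory}}\label{app:memory}

\begin{proof}
The bound $\rho_s(\varphi)\le\kappa_s$ was proved in Appendix~\ref{app:minimax}. Taking $b$ large shows that $\kappa_s<1$. Taking $b=\ln s+2\ln\ln s$ shows that $1-\kappa_s\ge(1-o(1))/\ln s$. The asymptotic claims therefore follow from the lower bound for \LFU.

Let $s\ge3$, $\ell=\ln s>1$ and $c=1-1/\ell$. By Lemmas~\ref{lem:mono}--\ref{lem:two}, we only need~\eqref{eq:two}. If $A\le0$, its left side is zero and its right side is nonnegative. Otherwise $r<p<c/s$, so that $r<c$ and $J\ge b>\ell$. We apply Lemma~\ref{lem:far} with
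\[
\delta=1/\ell,\quad H(v)=c\,\ind(v>\ell),\quad\psi(v)=(v-\ell)^+/\ell.
\]
If $v_\tau\le\ell$, then $B\zeta_\tau\ge se^{-\ell}=1>A$ by~\eqref{eq:zeta}. If $N_\tau>j$, then $\zeta_\tau\le r<c$, so $(A-B\zeta_\tau)^+\le c-\zeta_\tau$. Together with $A\le c$, this proves~\eqref{eq:dom}. The left side of~\eqref{eq:psi} is zero for $v<\ell$. For $v>\ell$ it equals $v/\ell=\delta v$, which is at most $\psi(v+J)$.
\end{proof}

\section{Proof of Theorem \ref{th:global}}\label{app:global}

\begin{proof}
Take $T=1$. By the law of large numbers, the total count of a content divided by $L$ tends almost surely to $W=\mu\tau$. The values of $W$ are almost surely distinct across the finitely many alive contents. By dominated convergence, $h_\infty^{\LFU}$ exists and is the hit probability of ranking by $W$.

Given $W=w$, the law of $\mu$ is proportional to $\mu^{-1}\ind(\mu>w)F(d\mu)$. Hence $Y_\infty=\E[\mu\mid W]$ is nondecreasing in $W$, and
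\[
\overline\mu n\,h_\infty^{\LFU}(C)=S_{n,C}(Y_\infty),\qquad\overline\mu n\,h^\circ(C)=S_{n,C}(\mu).
\]
Since $\PP(W>p\mid\mu)=(1-p/\mu)^+$, for every $p>0$ we have
\begin{align*}
\E(Y_\infty-p)^+&\ge\E[(\mu-p)\ind(W>p)]\\
&=\E\Big[\frac{(\mu-p)^2}{\mu}\ind(\mu>p)\Big].
\end{align*}
Now
\[
\frac{(\mu-p)^2}{\mu}=\frac34\mu-p+\frac{(\mu/2-p)^2}{\mu}=\mu-2p+\frac{p^2}{\mu}.
\]
So the pair $(\mu,Y_\infty)$ satisfies~\eqref{eq:price} with $(c,s)=(3/4,1)$ and with $(c,s)=(1,2)$. Lemma~\ref{lem:cache} gives both inequalities.

For the remaining claims we pass to the limit $\lambda\to\infty$, as in Appendix~\ref{app:minimax}. Take $F=(1-q)\delta_{1/2}+q\delta_1$ and $C/\lambda\to q$. Then $\overline\mu h^\circ\to q$. Ranking by $W$ fills one half of the cache with the contents having $W>1/2$, whose popularity is $1$. The other half holds contents with $W<1/2$, for which $Y_\infty=1/(2-q)$. The ratio of hit probabilities tends to $\frac12+\frac1{2(2-q)}$, which approaches $3/4$ as $q\to0$.

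In the Pareto case we may scale the popularities so that $\PP(\mu>x)=x^{-1/\alpha}$ for $x\ge1$. Then $\overline\mu=1/(1-\alpha)$ and $h^\circ\to\gamma^{1-\alpha}$. For $w\ge1$,
\begin{align*}
\PP(W>w)&=\E(1-w/\mu)^+=\frac{\alpha}{1+\alpha}\,w^{-1/\alpha},\\
\E[\mu\ind(W>w)]&=\E(\mu-w)^+=\overline\mu\,\alpha\,w^{1-1/\alpha}.
\end{align*}
The assumption on $\gamma$ ensures that the first expression equals $\gamma$ for some $w\ge1$. Substituting this $w$ in the second gives $h_\infty^{\LFU}\to\alpha^\alpha(1+\alpha)^{1-\alpha}\gamma^{1-\alpha}$.
\end{proof}

\section{Proof of Theorem \ref{th:window}}\label{app:window}

\begin{proof}
Put $X'=X\ind(N\ge1)$ and $Y'=Y\ind(N\ge1)$. Then $\overline\mu n\,h^{\mathrm{req}}(C)=S_{n,C}(X')$.

The dead contents that can appear in the window are those published in $[-2T,-T]$. The part of the life of such a content that lies in the window has a length which is uniform on $[0,T]$. The pairs (popularity, window count) of these contents therefore form an independent copy of the pairs of the alive contents. In the merged Poisson population, of mean $2n$, each member is alive with probability $1/2$, independently of all popularities and counts. Only alive contents produce hits, so Lemma~\ref{lem:mono} gives
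\[
\overline\mu n\,h^{\mathrm{win}}(C)=\tfrac12S_{2n,C}(Y').
\]
We have $S_{2n,2C}(Y')\ge2S_{n,C}(Y')$ by~\eqref{eq:split}, and clearly $S_{2n,C}(Y')\ge S_{n,C}(Y')$. By Lemma~\ref{lem:cache}, both claims follow from
\[
\E(\kappa X'-p)^+\le\E(Y'-p)^+,\qquad\forall p\ge0.
\]
Let $p_0=\E[\mu\mid N=0]$, which is the smallest value of $Y$. For $p\ge p_0$ the right side equals $\E(Y-p)^+$, and the inequality follows from~\eqref{eq:icx} and $X'\le X$. At $p=0$ it holds because $\E X'=\E Y'$. On $[0,p_0]$ the left side is convex and the right side is affine, so it holds there as well.
\end{proof}

\end{document}
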